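# AN INVERSE CUBIC LAW FOR SINGLE SAMPLE PATH OPTIMIZATION WITH VANISHING TRANSITION PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two recursive algorithms for optimizing a finite Markov reward process are compared when a transition probability vanishes at the optimal parameter. The first is the likelihood ratio algorithm of Marbach and Tsitsiklis. Although its likelihood ratios are then unbounded, it still converges locally at the usual rate, but its error need not be asymptotically normal. Under a nondegeneracy condition on the noise, the limit is the stationary law of a diffusion with jumps, and we characterize when this law is Gaussian. If a probability that affects the update vanishes like the square of a linear form, the tail of the limit is asymptotic to $Ky^{-3}$. The exponent does not depend on the chain, the dimension or the step sizes. The second algorithm, the potential based one of Fang, Chen and Cao, remains asymptotically normal.

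**KeyWords:** Markov reward processes, stochastic approximation, likelihood ratio, potential, heavy tails.

## I. INTRODUCTION

The average reward of a parameterized Markov chain can be optimized on-line by estimating its gradient from regenerative cycles. Two kinds of estimates are available:

1. Likelihood ratio estimates [12], which weight an observed transition by $\nabla p_{ij}/p_{ij}$.
2. Potential based estimates [3,5], which multiply $\nabla p_{ij}$ by a stored estimate of the potential of $j$ and never divide by $p_{ij}$.

The analysis in [12] requires bounded ratios. Fang, Chen and Cao [5] give this restriction as their reason for using potentials, since it excludes probabilities that decrease to zero. We ask what is actually lost if likelihood ratios are used in that case.

Local convergence and its rate turn out to survive, while asymptotic normality does not. To see why, suppose that $p_{ij}(\theta)\approx\theta_1^2$ near the optimum $0$. With step size $a_k$ the error is of order $\sqrt{a_k}$. The transition then has probability of order $a_k$ per cycle, and moves the parameter by about $a_k/\sqrt{a_k}$. Both its frequency and its effect are on the scale of the central limit theorem. We identify the resulting limit law and compute its tail.

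The central limit theorems for stochastic approximation in [6,14] assume bounded noise moments of order above two. For constant steps, Li and Wu [11] need only second moments, with the covariance continuous at the root. Both hypotheses fail here. Policy gradient bounds under a second moment condition on the score [16] do not describe the limit law. Power tails are known to arise from noise of infinite variance [2], and from multiplicative noise at a fixed step size [9]. In our problem the variance is bounded, the noise has all moments at each parameter value, and the steps tend to zero. Zeros of a sampling density also make the estimators of variational Monte Carlo heavy-tailed at a fixed parameter [8,15]. The exponent three in [15] comes, like ours, from a reciprocal sampled with a quadratic weight.

The closest work is that of Lamberton and Pagès [10], whose penalized bandit algorithm has a jump process as its normalized limit. There the jumps have a fixed size, while ours are given by an inversion and are unbounded. Our method of comparing the laws of the iterates with a limiting generator follows [10] and [1].

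Section II contains the results and Section III the proofs. The cases left open are described in Section IV.

## II. MAIN RESULTS

Consider a Markov chain on a finite set $S$, with transition probabilities $p_{ij}(\theta)$ and one-stage reward $f(i,\theta)$, $\theta\in\mathbb R^d$. As in [5], the average $\eta(\theta)$ is to be minimized. Assume that

C1) $p_{ij}$ and $f(i,\cdot)$ are twice continuously differentiable, and the chain is irreducible for every $\theta$.

C2) $\nabla\eta(\theta^0)=0$, and $H=\nabla^2\eta(\theta^0)$ is positive definite.

Fix a state $i^*$. A cycle is a path $\omega=(x_0,\dots,x_u)$ from $i^*$ to its first return to $i^*$. Let $T(\theta)=E_\theta u$, and let $N_i(\theta)$ be the mean number of visits to $i$ among $x_0,\dots,x_{u-1}$. Without an argument, $T$ and $N_i$ are taken at $\theta^0$. The cycle $\omega_{k+1}$ is run with parameter $\theta_k$, and the step sizes satisfy

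H1) $a_k>0$, $\sum_k a_k^2<\infty$, and $a_{k+1}^{-1}-a_k^{-1}\to\alpha\in[0,\infty)$.

This implies $\sum_k a_k=\infty$. It covers $a_k=a(k+1)^{-\gamma}$ with $1/2<\gamma\le1$. Transposition is denoted by $\tau$.

### 2.1 Likelihood ratio method

The regenerative algorithm of [12] updates $z=(\theta,\lambda)\in\mathbb R^{d+1}$, where $\lambda$ tracks $\eta(\theta)$. For a constant $\kappa>0$ it is

$$z_{k+1}=z_k+a_kY(z_k,\omega_{k+1}),\tag{1}$$

$$Y(z,\omega)=\Big(-\sum_{n=1}^{u}V_n\ell_n-\sum_{n=0}^{u-1}\nabla f(x_n,\theta),\ \ \kappa V_0\Big),\tag{2}$$

where

$$V_n=\sum_{l=n}^{u-1}(f(x_l,\theta)-\lambda),\qquad \ell_n=\frac{\nabla p_{x_{n-1}x_n}(\theta)}{p_{x_{n-1}x_n}(\theta)}.$$

Put $z^0=(\theta^0,\eta(\theta^0))$, $\Sigma=E_{\theta^0}Y(z^0,\omega)Y(z^0,\omega)^\tau$, and

$$B_1=\begin{pmatrix}TH&-\nabla T(\theta^0)\\0&\kappa T\end{pmatrix},\qquad B=B_1-\frac\alpha2I.$$

We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$ and pad $d\times d$ matrices with zeros. On this subspace $B$ acts as $TH-\alpha I/2$.

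Let $W_j$ be the sum of $f(x_l,\theta^0)-\eta(\theta^0)$ along the $\theta^0$-chain started at $j$, before it reaches $i^*$. In particular $W_{i^*}=0$. The mean $EW_j$ is the potential of $j$.

Call a transition $(i,j)$ *vanishing* if $p_{ij}(\theta^0)=0$. Then $A_{ij}=\nabla^2p_{ij}(\theta^0)$ is nonnegative definite, and we set

$$q_{ij}(x)=\tfrac12x^\tau A_{ij}x,\qquad \psi_{ij}(x)=A_{ij}x/q_{ij}(x),$$

with $\psi_{ij}=0$ where $q_{ij}=0$. A vanishing transition is *active* if $A_{ij}\ne0$ and $P(W_j\ne0)>0$. Let $\mathcal A$ be the set of active transitions, and $\mathcal R_{ij}$ the range of $A_{ij}$. Two more conditions are needed:

H2) $\alpha<2T\min\{\kappa,\lambda_{\min}(H)\}$.

H3) $v^\tau\Sigma v>0$ for every $(i,j)\in\mathcal A$ and every nonzero $v\in\mathcal R_{ij}$.

H2) is the usual requirement that $-B$ be stable. H3) says that the ordinary noise moves the parameter across the zero set of $q_{ij}$. It allows $\Sigma$ to be singular.

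Write $\Delta_\phi(x,y)=\phi(x+y)-\phi(x)-y^\tau\nabla\phi(x)$, and define

$$L\phi(x)=-(Bx)^\tau\nabla\phi(x)+\tfrac12\operatorname{tr}(\Sigma\nabla^2\phi(x))+\sum_{(i,j)\in\mathcal A}N_i\,q_{ij}(x)\,E\Delta_\phi\big(x,-W_j\psi_{ij}(x)\big).\tag{3}$$

**Theorem 1.** Assume C1), C2) and H1)-H3). The Markov process with generator $L$ has a unique invariant probability $\mu$. The event $\Gamma=\{z_k\to z^0\}$ satisfies

$$P(\Gamma)\ge1-C\Big(\|z_0-z^0\|^2+\sum_ka_k^2\Big),\tag{4}$$

where $C$ depends only on the model, $\kappa$ and $\alpha$. Whenever $P(\Gamma)>0$, the conditional law of $(z_k-z^0)/\sqrt{a_k}$ given $\Gamma$ converges weakly to $\mu$.

**Theorem 2.** Under the same conditions, let $\xi\in\mathbb R^d$ be the $\theta$-part of a vector with law $\mu$.

(i) $\xi$ is Gaussian if and only if $\mathcal A$ is empty.

(ii) If $\mathcal A$ is not empty and $r=\min_{\mathcal A}\operatorname{rank}A_{ij}$, then

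$$E\|\xi\|^p<\infty\ \text{ for }0<p<2+\min\{r,2\},\qquad E\|\xi\|^{r+2}=\infty.$$

(iii) Let $r=1$. Write the active matrices of rank one as $A_{ij}=c_{ij}v_{ij}v_{ij}^\tau$ with $\|v_{ij}\|=1$. Then $v_{ij}^\tau\xi$ has a continuous density $\varphi_{ij}$ with $\varphi_{ij}(0)>0$. For every $b\in\mathbb R^d$,

$$\lim_{y\to\infty}y^3P(b^\tau\xi>y)=K(b),$$

where, summing over the active transitions of rank one,

$$K(b)=\frac43\sum N_i\,c_{ij}\,\varphi_{ij}(0)\,E|W_j|^3\int_0^\infty|b^\tau e^{-Bs}v_{ij}|^3ds.\tag{5}$$

In particular $K(b)>0$ whenever some $b^\tau v_{ij}\neq0$.

**Remark 1.** If $K(b)>0$, the upper $\delta$-quantile of $b^\tau\xi$ grows like $(K(b)/\delta)^{1/3}$ as $\delta\to0$, compared with order $\sqrt{\log(1/\delta)}$ for a normal law. Unbounded ratios alone do not cause this, since a zero of fourth order is not active.

**Example.** Let $S=\{1,2,3\}$, $i^*=1$, $d=2$, and

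$$p_{12}=\tfrac12\sin^2\theta_1,\quad p_{13}=\tfrac14+\tfrac18\sin(\theta_1+\theta_2),\quad p_{11}=1-p_{12}-p_{13},$$

$$p_{21}=1,\quad p_{31}=p_{32}=\tfrac12,\qquad f(1,\theta)=\tfrac12(\theta_1+\theta_2)^2,\quad f(2,\theta)=2,\quad f(3,\theta)=-1.$$

Then $T(\theta)\eta(\theta)=\frac12(\theta_1+\theta_2)^2+\sin^2\theta_1$, so C2) holds at $\theta^0=0$. The only active transition is $(1,2)$, with $W_2=2$, $v_{12}=(1,0)^\tau$ and $v_{12}^\tau\Sigma v_{12}=1/16$. Hence (iii) applies.

The example is stable under small changes of the reward constants. Indeed, $\eta$ remains even in $\theta_1$ for fixed $\theta_1+\theta_2$, so its locally unique minimizer stays on the line $\theta_1=0$.

### 2.2 Potential based method

We write the algorithm of [5] so that the factors of each product come from different cycles, and we add a term for $\nabla f$. Let $u_k$ and $\tilde\eta_k$ be the length and total reward of $\omega_k$. For $\omega_{k+1}=(x_0,\dots,x_u)$, set $\theta_{k+1}=\theta_k+a_ky_{k+1}$ with

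$$y_{k+1}=-\sum_{n=0}^{u-1}\Big[u_k\nabla f(x_n,\theta_k)+\sum_{j\ne i^*}\nabla p_{x_nj}(\theta_k)\hat d_k(j)\Big].\tag{6}$$

If $\omega_{k+1}$ first visits $j\neq i^*$ at time $t(j)$, set

$$\hat d_{k+1}(j)=\sum_{l=t(j)}^{u-1}[u_kf(x_l,\theta_k)-\tilde\eta_k].\tag{7}$$

If it does not visit $j$, keep $\hat d_{k+1}(j)=\hat d_k(j)$. The initial values are arbitrary constants.

**Theorem 3.** Assume C1), C2), H1) and $\alpha<2T^2\lambda_{\min}(H)$. If $P(\theta_k\to\theta^0)>0$, then conditionally on this event $(\theta_k-\theta^0)/\sqrt{a_k}$ converges in law to a centered Gaussian vector, whichever transitions vanish.

**Remark 2.** The expanding truncations of [5] may be added to either algorithm. The limit laws and their proofs are unchanged if one also conditions on the truncations being finite in number.

## III. PROOFS

The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. The history up to the end of $\omega_k$ is $\mathcal F_k$. By H2),

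$$\|x\|_*^2=\int_0^\infty\|e^{-Bs}x\|^2ds$$

defines a Euclidean norm with $2\langle x,Bx\rangle_*=\|x\|^2$ and $\|e^{-B}x\|_*\le\rho\|x\|_*$.

Theorem 1 rests on three lemmas.

**Lemma 1.** Uniformly for $z$ in a compact set,

$$\|\nabla p_{ij}(\theta)\|^2\le Cp_{ij}(\theta),\qquad P_\theta(u\ge n)\le C\rho^n,\qquad E_\theta\,u\|Y(z,\omega)\|^2\le C.\tag{8}$$

Moreover, $h(z)=E_\theta Y(z,\omega)$ satisfies $h(z)=-B_1(z-z^0)+o(\|z-z^0\|)$.

**Proof.** The first bound is Glaeser's inequality [7]. For $\|x\|\le1$ we have

$$0\le p_{ij}(\theta+x)\le p_{ij}(\theta)+x^\tau\nabla p_{ij}(\theta)+C\|x\|^2/2,$$

and it suffices to take $x=-\nabla p_{ij}(\theta)/C$ with $C$ large. The second bound holds because the probability of reaching $i^*$ within $|S|$ steps, from any state, is positive and continuous in $\theta$.

For the third, note that $u\|Y\|^2\le Cu^4\sum_{n=1}^u(1+\|\ell_n\|^2)$. The event $\{u\ge n\}$ is determined by $x_0,\dots,x_{n-1}$. On it, the first two bounds give

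$$E(u^4\mid x_0,\dots,x_n)\le Cn^4,\qquad E(\|\ell_n\|^2\mid x_0,\dots,x_{n-1})\le C.$$

Hence $E_\theta u\|Y\|^2\le C\sum_n n^4\rho^n$.

Let $\tilde P$ be the transition matrix with column $i^*$ replaced by zeros, and put $w=(I-\tilde P)^{-1}(f-\lambda)$. Then $E_\theta V_0=w_{i^*}=T(\theta)(\eta(\theta)-\lambda)$. Row $i^*$ of $(I-\tilde P)^{-1}$ is $(N_i(\theta))$, so differentiation yields

$$\nabla_\theta[T(\theta)(\eta(\theta)-\lambda)]=\sum_iN_i(\theta)\Big[\nabla f(i,\theta)+\sum_{j\ne i^*}\nabla p_{ij}(\theta)w_j\Big].\tag{9}$$

By (8), $\nabla p_{ij}=0$ wherever $p_{ij}=0$. The Markov property therefore shows that (9) is minus the $\theta$-part of $h(z)$. Thus $h$ is $C^1$ and $h(z^0)=0$, and its Jacobian at $z^0$ is $-B_1$. ■

We next construct the limit process. With sums over $\mathcal A$, put

$$B_0=B-\sum N_i(EW_j)A_{ij},\qquad \Lambda=\sum N_iq_{ij},$$

$$J\phi(x)=\sum N_iq_{ij}(x)E\phi(x-W_j\psi_{ij}(x)).$$

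Then $L=L_0-\Lambda+J$, where $L_0$ generates the linear diffusion $G_t$ with drift $-B_0G_t$ and diffusion matrix $\Sigma$. Let $X_t$ follow this diffusion and, at rate $N_iq_{ij}(X_{t-})$, jump by $-W_j\psi_{ij}(X_{t-})$, with a fresh copy of $W_j$. Define

$$R_t\phi(x)=E_x\phi(G_t),\qquad Q_t\phi(x)=E_x\big[\phi(G_t)e^{-\int_0^t\Lambda(G_s)ds}\big].$$

Counting jumps, the transition function of $X$ is

$$P_t=\sum_{n\ge0}P_t^{(n)},\qquad P_t^{(0)}=Q_t,\qquad P_t^{(n+1)}=\int_0^tP_s^{(n)}JQ_{t-s}\,ds.\tag{10}$$

By H3), the covariance $\Sigma_t=\int_0^te^{-B_0s}\Sigma e^{-B_0^\tau s}ds$ of $G_t$ satisfies

$$v^\tau\Sigma_tv\ge ct\|v\|^2,\qquad v\in\mathcal R_{ij},\ (i,j)\in\mathcal A,\ 0<t\le1.\tag{11}$$

Let $\Pi_{ij}$ be the orthogonal projection onto $\mathcal R_{ij}$. For $\Pi_{ij}x\neq0$ we have, up to constant factors,

$$q_{ij}(x)\asymp\|\Pi_{ij}x\|^2,\qquad \|\psi_{ij}(x)\|\asymp\|\Pi_{ij}x\|^{-1}.\tag{12}$$

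Finally, let $\mathcal V$ be the smallest $B_0$-invariant subspace containing the range of $\Sigma$ and all active $\mathcal R_{ij}$. It is also $B$-invariant.

**Lemma 2.** The process $X$ does not explode, and

$$X_t=e^{-Bt}X_0+\int_0^te^{-B(t-s)}dM_s,\tag{13}$$

where $M$ is a $\mathcal V$-valued martingale with $d\operatorname{tr}\langle M\rangle_t\le C\,dt$. There is a unique invariant probability $\mu$. It has a finite second moment, and

$$\|P_n(x,\cdot)-\mu\|_{TV}\le C\rho^n(1+\|x\|^2),\qquad x\in\mathcal V.\tag{14}$$

**Proof.** Before explosion, $dX=-BX\,dt+dM$, where $M$ is the Brownian part plus the compensated jumps. By (8), $W_j$ has all moments, and by (12), $q_{ij}\|\psi_{ij}\|^2\le C$. This bounds $\langle M\rangle$.

Stop $X$ when it leaves a ball. The jump rate is bounded until then, and Gronwall's inequality bounds the second moment of the stopped process independently of the radius. So there is no explosion, and (13) follows. It gives

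$$E_x\|X_1\|_*^2\le\rho\|x\|_*^2+C.\tag{15}$$

By Fatou's lemma, $Q_t$ and $J$ preserve nonnegative lower semicontinuous functions, and by (10) so does $P_1$. Applying this to $\phi$ and $1-\phi$, for continuous $0\le\phi\le1$, shows that $P_1$ is Feller.

We claim that $P_1(x,D)>0$ for every $x\in\mathcal V$ and every $D\subset\mathcal V$ of positive Lebesgue measure in $\mathcal V$. Let $\mathcal V_0$ be the range of $\Sigma_t$. For every $t>0$, it is the smallest $B_0$-invariant subspace containing the range of $\Sigma$. As $s$ runs over any interval, the spaces $e^{-B_0s}\mathcal R_{ij}$ span the smallest invariant subspace containing $\mathcal R_{ij}$. We can thus choose times $0<t_1<\dots<t_n<1$ and active transitions, indexed by $l$, such that

$$\mathcal V=\mathcal V_0+\sum_{l=1}^ne^{-B_0(1-t_l)}\mathcal R_l.\tag{16}$$

This remains true for nearby times.

Force exactly these jumps, each with a fixed nonzero atom $w_l$ of the corresponding discrete variable $W_j$. The endpoint is

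$$G_1+\sum_le^{-B_0(1-t_l)}\zeta_l,\qquad \zeta_l=-w_l\psi_l(\Pi_lX_{t_l-}).$$

Given the path up to $t_{l-1}$, where $t_0=0$, the vector $\Pi_lX_{t_l-}$ is nondegenerate Gaussian on $\mathcal R_l$ by (11). The map $\psi_l$ is a diffeomorphism of $\mathcal R_l\setminus\{0\}$, with inverse $y\mapsto2A_l^{-1}y/(y^\tau A_l^{-1}y)$. Hence the conditional law of $\zeta_l$ is equivalent to Lebesgue measure on $\mathcal R_l$. Given the path up to $t_n$, the same holds for $G_1-e^{-B_0}x$ on $\mathcal V_0$.

By (16), the law of the endpoint is then equivalent to Lebesgue measure on $\mathcal V$. Given the Brownian path, the probability density of making exactly these jumps is almost surely positive. Integrating over nearby times proves the claim.

So $P_1$ is Lebesgue irreducible and aperiodic on $\mathcal V$. For such a Feller chain, compact sets are petite [13, Proposition 6.2.8]. The drift inequality (15) then gives an invariant probability $\mu$ with finite second moment, and the bound (14) [13, Lemma 15.2.8 and Theorem 15.0.1]. By (13),

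$$\operatorname{dist}(X_t,\mathcal V)\le\|e^{-Bt}X_0\|.\tag{17}$$

Every $P_1$-invariant probability is therefore carried by $\mathcal V$ and equals $\mu$. In particular $\mu P_t=\mu$ for all $t$. ■

Let $C_b^\infty$ denote the functions that are bounded together with their derivatives of every order. For $\phi\in C_b^\infty$, (3) and (12) give $|L\phi(x)|\le C_\phi(1+\|x\|)$. Also $L\phi$ is continuous, because each term of $J\phi$ tends to zero with $q_{ij}$.

**Lemma 3.** Suppose that $\sup_kE\|Z_k\|^2<\infty$ and that, for every $\phi\in C_b^\infty$,

$$E\phi(Z_{k+1})-E\phi(Z_k)=a_kEL\phi(Z_k)+o(a_k).\tag{18}$$

Then the law of $Z_k$ converges weakly to $\mu$.

**Proof.** Let $\sigma_k=\sum_{l<k}a_l$, and let $\nu(t)$ be the law of $Z_k$ for $\sigma_k\le t<\sigma_{k+1}$. These laws are tight, and the left side of (18) is $O(a_k)$. By a diagonal argument, every subsequence has a further subsequence along which $\nu(\sigma_k+t)$ converges to a law $m_t$ for every $t\in\mathbb R$. The $m_t$ have bounded second moments. Summing (18) and using uniform integrability, we obtain

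$$m_t(\phi)-m_s(\phi)=\int_s^tm_v(L\phi)\,dv.\tag{19}$$

Take $\phi\in C_c^\infty$. The path of $G$ is affine in its starting point $x$, and $P_x(G_t\in\operatorname{supp}\phi)$ decays faster than any power of $\|x\|$. Differentiating under the expectation shows that $Q_t\phi$ is a Schwartz function, uniformly for bounded $t$. The Feynman–Kac equation $\partial_tQ_t\phi=(L_0-\Lambda)Q_t\phi$ and (19) give

$$\frac d{dv}m_v(Q_{t-v}\phi)=m_v(JQ_{t-v}\phi).$$

Consequently,

$$m_t=m_sQ_{t-s}+\int_s^tm_vJQ_{t-v}\,dv.$$

Iterating this identity and using (10), we find $m_t\ge m_sP_{t-s}$. Both sides are probabilities, so they are equal. Letting $s\to-\infty$ and using (17) gives $m_t(\mathcal V)=1$. Now (14) yields $m_0=m_{-n}P_n\to\mu$. Every subsequential limit is thus $\mu$. ■

**Proof of Theorem 1.** Take $z^0$ as the origin. Let $\mathcal O$ be a small closed ball around it, and let $\bar z=(\bar\theta,\bar\lambda)$ be the projection of $z$ onto $\mathcal O$. We first study

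$$z_{k+1}=z_k+a_k[Y(\bar z_k,\omega_{k+1})-B_1(z_k-\bar z_k)],\tag{20}$$

where $\omega_{k+1}$ is run with $\bar\theta_k$. The starting time and point are arbitrary and deterministic.

By Lemma 1, the bracket has bounded conditional variance. Its conditional mean is within $\varepsilon\|z_k\|$ of $-B_1z_k$, where $\varepsilon$ is small with the radius of $\mathcal O$. Put $Z_k=z_k/\sqrt{a_k}$, and note that

$$\beta_k=\sqrt{a_k/a_{k+1}}=1+\alpha a_k/2+o(a_k).$$

For small $\varepsilon$ and large $k$ it follows that

$$E(\|Z_{k+1}\|_*^2\mid\mathcal F_k)\le(1-ca_k)\|Z_k\|_*^2+Ca_k.\tag{21}$$

Hence $\sup_kE\|Z_k\|^2<\infty$.

If all $a_k$ are below a fixed small constant, the same calculation without normalization shows that $\|z_k\|_*^2+C\sum_{l\ge k}a_l^2$ is a nonnegative supermartingale. Its mean tends to zero, so $z_k\to0$ almost surely. The maximal inequality bounds the probability of ever leaving $\mathcal O$. Since (1) and (20) agree in $\mathcal O$, this gives (4). If some $a_k$ exceeds that constant, (4) is trivial for large $C$.

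To verify (18), let $\phi\in C_b^\infty$ and

$$L_k\phi(x)=a_k^{-1}E(\phi(Z_{k+1})-\phi(Z_k)\mid Z_k=x).$$

The increment of $Z_k$ has conditional mean $O(a_k\|x\|)$ and conditional variance $O(a_k)$. So $|L_k\phi(x)|\le C(1+\|x\|)$. Since $Z_k$ is bounded in $L^2$, it suffices to prove that $L_k\phi\to L\phi$ locally uniformly.

Let $x^{(k)}\to x$ and $z=(\theta,\lambda)=\sqrt{a_k}\,x^{(k)}$. By Lemma 1,

$$L_k\phi(x^{(k)})=-(Bx)^\tau\nabla\phi(x)+o(1)+\sum_\omega\frac{p_\theta(\omega)}{a_k}\Delta_\phi\big(\beta_kx^{(k)},\beta_k\sqrt{a_k}\,Y(z,\omega)\big),\tag{22}$$

where $p_\theta(\omega)$ is the probability of the cycle. Each summand is at most $Cp_\theta(\omega)\|Y\|^2$ in absolute value. By (8), cycles longer than $n$ contribute at most $C/n$. We may therefore take the limit for each $\omega$ separately. There are three cases.

(a) No step of $\omega$ is vanishing. The summand tends to $\frac12p_{\theta^0}(\omega)Y^\tau\nabla^2\phi(x)Y$, with $Y=Y(z^0,\omega)$. These limits add up to $\frac12\operatorname{tr}(\Sigma\nabla^2\phi(x))$.

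(b) At least two steps are vanishing. By (8), $p_\theta(\omega)\|\ell_n\|^2$ is at most $C$ times the product of the probabilities of the steps other than the $n$th. This product tends to zero for each $n$, and so does the summand.

(c) Only the $n$th step, from $i$ to $j$, is vanishing. Then

$$p_{ij}(\theta)/a_k\to q_{ij}(x),\qquad \nabla p_{ij}(\theta)/\sqrt{a_k}\to A_{ij}x.$$

If $q_{ij}(x)=0$, then $A_{ij}x=0$. As $|\Delta_\phi(\cdot,y)|\le C\|y\|$, the summand is bounded by $C_\omega(p_{ij}(\theta)+\|\nabla p_{ij}(\theta)\|)/\sqrt{a_k}$, which tends to zero.

If $q_{ij}(x)>0$, then $\sqrt{a_k}\,Y\to-V_n\psi_{ij}(x)$, with $V_n$ evaluated at $z^0$. The summand tends to $q_{ij}(x)\Delta_\phi(x,-V_n\psi_{ij}(x))$ times the product of the $\theta^0$-probabilities of the other steps. Summing over the part of the cycle before the vanishing step gives $N_i$. Summing over the part after it gives an expectation in which $V_n$ has the law of $W_j$. Inactive transitions contribute zero, so we obtain the last term of (3).

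This proves (18). By Lemma 3, the law of $Z_k$ tends to $\mu$ for (20).

It remains to return to (1). Start (20) at time $m$ from the state of (1), and couple the two recursions so that they agree until they leave $\mathcal O$. Let $\phi$ be bounded and continuous. The convergence just proved holds from every starting time and point. The Markov property therefore gives, for (20),

$$E[\phi(Z_k)1_D]\to\mu(\phi)P(D)$$

for all $D\in\bigcup_n\mathcal F_n$. By approximation this extends to all $D\in\mathcal F_\infty$. Take

$$D=\Gamma\cap\{\text{the iterates of (1) lie in }\mathcal O\text{ from time }m\text{ on}\}.$$

On this event the recursions agree, and these events increase to $\Gamma$ as $m\to\infty$. ■

The large jumps of $X$ start close to the zero sets of the $q_{ij}$. For Theorem 2 we need the mass of $\mu$ there.

**Lemma 4.** Let $(i,j)\in\mathcal A$. The vector $\Pi_{ij}\xi$ has a density on $\mathcal R_{ij}$ that is bounded away from zero on the unit ball. If $A_{ij}$ has rank one, this density is bounded and continuous. If the rank is at least two, then for each $0<\gamma<2$,

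$$P(\|\Pi_{ij}\xi\|\le\varepsilon)\le C_\gamma\varepsilon^\gamma,\qquad\varepsilon>0.\tag{23}$$

**Proof.** Invariance gives $\mu(L\phi)=0$ for $\phi\in C_b^\infty$. For $\phi\in C_c^\infty$ it follows that $\frac d{dt}\mu(R_t\phi)=\mu((\Lambda-J)R_t\phi)$. Thus

$$\mu=\mu R_1+\int_0^1(\mu J-\Lambda\mu)R_t\,dt.\tag{24}$$

The signed measure $\mu J-\Lambda\mu$ is finite, since $\mu$ has a finite second moment.

Under $R_t(x,\cdot)$, the projection onto $\mathcal R_{ij}$ is Gaussian with covariance at least $ctI$, by (11). Hence $\Pi_{ij}\xi$ has a density. In rank one the Gaussian densities are continuous and bounded by $Ct^{-1/2}$, so dominated convergence in (24) gives boundedness and continuity. In higher rank they give a ball of radius $\varepsilon$ a mass of at most

$$C\min\{1,\varepsilon^2/t\}\le C\varepsilon^\gamma t^{-\gamma/2}.$$

This is integrable in $t$, and (23) follows.

For the lower bound, use $\mu\ge\mu Q_1$. Let $x$ range over a ball of positive $\mu$-measure, and $y$ over the unit ball of $\mathcal R_{ij}$. The density of $\Pi_{ij}G_1$ at $y$ is bounded away from zero. The Gaussian conditioning formulas give

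$$E_x\Big(\int_0^1\Lambda(G_s)ds\ \Big|\ \Pi_{ij}G_1=y\Big)\le C.$$

By Jensen's inequality, the exponential factor in $Q_1$ has conditional mean at least $e^{-C}$. ■

**Proof of Theorem 2.** Let $(X_t)_{t\in\mathbb R}$ be stationary. By (13), $b^\tau\xi$ has the law of $U_0$, where

$$U_t=\int_{-\infty}^tb^\tau e^{Bs}dM_s,\qquad t\le0.$$

This is a martingale with $\langle U\rangle_0\le C$ almost surely. For measurable $F\ge0$ with $F(0)=0$, the compensation formula gives

$$E\sum_{t\le0}F(\Delta U_t)=\sum_{\mathcal A}N_i\int_0^\infty\!\!\int q_{ij}(x)\,EF\big(-W_jb^\tau e^{-Bs}\psi_{ij}(x)\big)\,\mu(dx)\,ds.\tag{25}$$

We also use the Burkholder–Rosenthal inequality [4]. For a square integrable martingale starting from zero, with terminal value $U_0$, and for $p\ge2$, it states that

$$E|U_0|^p\asymp E\langle U\rangle_0^{p/2}+E\sum_t|\Delta U_t|^p,\tag{26}$$

with constants depending only on $p$.

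*Parts (i) and (ii).* If $\mathcal A$ is empty, then $M$ is Brownian and $\xi$ is Gaussian. Otherwise, sum (25) and (26) over a basis of vectors $b$. Recall that $e^{-Bs}$ maps $\mathbb R^d$ onto itself and that $0<E|W_j|^p<\infty$. By (12), for $p>2$,

$$E\|\xi\|^p<\infty\iff E\|\Pi_{ij}\xi\|^{2-p}<\infty\ \text{ for all }(i,j)\in\mathcal A.$$

By Lemma 4, the expectation on the right is finite if $p-2<\min\{\operatorname{rank}A_{ij},2\}$, and infinite if $p-2\ge\operatorname{rank}A_{ij}$. This proves (ii) and completes (i).

*Part (iii).* The assertions about $\varphi_{ij}$ are in Lemma 4. Let $n(y)$ and $\bar n(y)$ be the mean numbers of jumps with $\Delta U_t>y$ and with $|\Delta U_t|>y$. We first show that

$$\bar n(y)\le Cy^{-3}\ \ (y>0),\qquad \lim_{y\to\infty}y^3n(y)=K(b).\tag{27}$$

In (25), a jump of absolute size above $y$ requires $\|\Pi_{ij}x\|\le\varepsilon$ with $\varepsilon=C|W_j|e^{-cs}/y$. The integral of $q_{ij}$ over this set is at most $C\varepsilon^2P(\|\Pi_{ij}\xi\|\le\varepsilon)$. By Lemma 4 this is at most $C\varepsilon^3$, which gives the first assertion. In rank two or more it is also at most $C\varepsilon^{7/2}$, so these transitions contribute $o(y^{-3})$.

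In rank one put $t=v_{ij}^\tau x$. Then $q_{ij}=c_{ij}t^2/2$ and $\psi_{ij}=2v_{ij}/t$. With $w=W_jb^\tau e^{-Bs}v_{ij}$, the jump exceeds $y$ exactly when $-2w/t>y$. This defines an interval $I_y$ of length $2|w|/y$ with an endpoint at zero. Therefore

$$y^3\int_{I_y}\tfrac12c_{ij}t^2\varphi_{ij}(t)\,dt\to\tfrac43c_{ij}\varphi_{ij}(0)|w|^3.$$

The left side is at most $C|w|^3$. Dominated convergence proves (27).

We finish by the usual single large jump argument. Fix $0<\varepsilon,\delta<1/4$. Call a jump large if $|\Delta U_t|>\varepsilon y$. Let $\mathcal N$ be the number of large jumps and $\mathcal S$ their sum. Write

$$U_0=\mathcal S-\hat{\mathcal S}+U_0',$$

where $\hat{\mathcal S}$ is the compensator of $\mathcal S$. It is continuous in time, so the martingale $U'$ has only the small jumps of $U$. Also $\langle U'\rangle_0\le C$ and $|\hat{\mathcal S}|\le C/(\varepsilon y)$. By (26) and (27),

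$$E|U_0'|^4\le C\Big(1+\int_0^{\varepsilon y}t^3\bar n(t)\,dt\Big)\le C(1+\varepsilon y).$$

Hence

$$\limsup_{y\to\infty}y^3P(|U_0-\mathcal S|>2\delta y)\le C\varepsilon\delta^{-4}.\tag{28}$$

The compensator of $\mathcal N$ is at most $C(\varepsilon y)^{-2}$ almost surely. Compensating first the later and then the earlier jump of each pair gives $E\mathcal N(\mathcal N-1)\le C(\varepsilon y)^{-4}$.

Let $t\ge\varepsilon y$. On $\{\mathcal N\le1\}$, the indicator of $\{\mathcal S>t\}$ equals the number of jumps above $t$. On $\{\mathcal N\ge2\}$, the two differ by at most $\mathcal N(\mathcal N-1)$. Thus

$$|P(\mathcal S>t)-n(t)|\le C(\varepsilon y)^{-4}.$$

Take $t=(1\pm2\delta)y$ and use (27) and (28). Every limit point of $y^3P(U_0>y)$ then lies between

$$K(b)(1+2\delta)^{-3}-C\varepsilon\delta^{-4}\quad\text{and}\quad K(b)(1-2\delta)^{-3}+C\varepsilon\delta^{-4}.$$

Let $\varepsilon\to0$ and then $\delta\to0$. ■

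**Proof of Theorem 3.** We remove the memory by the standard Poisson equation method, as in [6]. Here that equation has an explicit solution.

Take $\theta^0=0$ and put $B_2=T^2H$. As in (20), let $\bar\theta_k$ be the projection of $\theta_k$ onto a small ball. Use $\bar\theta_k$ to run the cycle and to evaluate (6) and (7), and set

$$\theta_{k+1}=\theta_k+a_k[y_{k+1}-B_2(\theta_k-\bar\theta_k)].\tag{29}$$

With $s_k=(u_k,\tilde\eta_k,\hat d_k)$, the pair $(\theta_k,s_k)$ is Markov. By the last step in the proof of Theorem 1, it suffices to obtain the same Gaussian limit for (29) from every starting time and state.

Both $s_{k+1}$ and $y_{k+1}$ are affine in $s_k$, with coefficients bounded by $Cu_{k+1}$. A cycle visits each $j$ with probability bounded away from zero. So (8) gives

$$E|\hat d_{k+1}(j)|^p\le\rho E|\hat d_k(j)|^p+C_p.$$

Thus $s_k$ and $y_k$ are bounded in every $L^p$. The same holds for $\theta_k$, because $\|I-a_kB_2\|\le1-ca_k$ for large $k$.

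Let $g(\theta)$ be the vector $(w_j)_{j\neq i^*}$ of Lemma 1 with $\lambda=\eta(\theta)$, and put $\bar s(\theta)=T(\theta)(1,\eta(\theta),g(\theta))$. The strong Markov property at $t(j)$ gives

$$E(s_{k+1}\mid\mathcal F_k)=\bar s+\Theta(s_k-\bar s),\qquad E(y_{k+1}\mid\mathcal F_k)=Fs_k,$$

where $\bar s$, $\Theta$ and $F$ are $C^1$ functions evaluated at $\bar\theta_k$. The matrix $\Theta$ is triangular. Its diagonal consists of two zeros and the probabilities that a cycle misses $j$, so $I-\Theta$ is invertible. By (9), $F(\theta)\bar s(\theta)=-T(\theta)^2\nabla\eta(\theta)$.

Let $D_k=F(I-\Theta)^{-1}$, evaluated at $\bar\theta_k$, and $\theta_k'=\theta_k+a_kD_ks_k$. Let $\epsilon_{k+1}$ be $y_{k+1}+D_ks_{k+1}$ minus its conditional mean given $\mathcal F_k$. Substitution gives

$$\theta_{k+1}'=\theta_k'+a_k[\tilde h(\theta_k)+\epsilon_{k+1}]+(a_{k+1}D_{k+1}-a_kD_k)s_{k+1},\tag{30}$$

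where $\tilde h(\theta)=-T(\bar\theta)^2\nabla\eta(\bar\theta)-B_2(\theta-\bar\theta)$ is Lipschitz.

By H1), $a_{k+1}-a_k=O(a_k^2)$. Also $D_{k+1}-D_k=O(a_k)$ in every $L^p$. The last term of (30) is therefore $O(a_k^2)$ in $L^2$, and so is the error made by replacing $\tilde h(\theta_k)$ with $\tilde h(\theta_k')$. As in (21), $Z_k=\theta_k'/\sqrt{a_k}$ is bounded in $L^2$. Moreover,

$$Z_{k+1}-Z_k=\beta_k\sqrt{a_k}\,\epsilon_{k+1}-a_k(B_2-\alpha I/2)Z_k+o_{L^1}(a_k).\tag{31}$$

It remains to average the noise covariance. We have $E(\epsilon_{k+1}\epsilon_{k+1}^\tau\mid\mathcal F_k)=\Phi_{\bar\theta_k}(s_k)$. The entries of $\Phi_\theta$ are polynomials of degree at most two, with coefficients continuous in $\theta$. The transition operator $\mathcal K_\theta$ of $s_k$ maps the finite dimensional space of these polynomials into itself, continuously in $\theta$. Since $\bar\theta_k\to0$ in probability, induction on $n$ gives, for each fixed $n$,

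$$E(\epsilon_{k+1}\epsilon_{k+1}^\tau\mid\mathcal F_{k-n})-\mathcal K_0^n\Phi_0(s_{k-n})\to0\quad\text{in }L^1.\tag{32}$$

Two copies of $s_k$ driven by the same $\theta^0$-cycles coincide once every state has been visited after the first cycle. The moment bounds and the Cauchy–Schwarz inequality thus give

$$\|\mathcal K_0^n\Phi_0(s)-\mathcal K_0^n\Phi_0(s')\|\le C\rho^n(1+\|s\|^2+\|s'\|^2).$$

Averaging over $s'$ with law $\mathcal K_0^m(s,\cdot)$ shows that the sequence is Cauchy. So $\mathcal K_0^n\Phi_0$ converges, coefficient by coefficient, to a constant matrix $\Sigma'$.

For fixed $n$, $Z_k-Z_{k-n}\to0$ in probability. Using (32), and letting first $k$ and then $n$ tend to infinity, we obtain

$$E\operatorname{tr}\big[\nabla^2\phi(Z_k)(\epsilon_{k+1}\epsilon_{k+1}^\tau-\Sigma')\big]\to0,\qquad\phi\in C_b^\infty.$$

The third moments of $\epsilon_k$ are bounded. Taylor's formula and (31) now give (18) for the operator (3) on $\mathbb R^d$ with no jump term, with $B_2-\alpha I/2$ and $\Sigma'$ in place of $B$ and $\Sigma$. Without jumps, Lemmas 2 and 3 use only the stability of the drift, and the invariant law is centered Gaussian. Since $(\theta_k'-\theta_k)/\sqrt{a_k}\to0$ in $L^2$, the theorem follows. ■

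## IV. CONCLUDING REMARKS

A transition that never occurs at the optimum can determine the tail of the error of the likelihood ratio algorithm. Under H3), one active transition destroys asymptotic normality, and an active transition of rank one produces the inverse cubic law (5). The potential based algorithm has the same rate and a Gaussian limit. The advantage suggested in [5] therefore appears in the probability of large errors. No ordering of the two asymptotic variances is claimed.

Two questions remain. The first is the exact moment threshold for $r\ge3$. Theorem 2 shows that it is $r+2$ for $r=1,2$, but otherwise only places it between $4$ and $r+2$. The second is the case where H3) fails, as when $d=1$ and the model is even in $\theta-\theta^0$. The zero set of $q_{ij}$ is then invariant for the limit process, and our uniqueness argument does not apply.
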